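\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Nonlinear Schr\"odinger bridges and the curse of dimensionality]{Exact Simulation of Nonlinear Schr\"odinger Bridges\\ and a Sharp Threshold for the Curse of Dimensionality}
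\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A nonlinear Schr\"odinger bridge solves a forward-backward system with a local coupling. The known branching representation of this system requires a weak coupling or a short horizon. We show that Lasry--Lions monotonicity decides whether such a restriction is needed in high dimension. If the coupling increases with the density, then for every horizon and strength the potentials have bounded unbiased estimators, and the bridge can be sampled exactly, at an expected cost independent of the dimension. The algorithm also solves the boundary conditions. It covers every finite terminal penalty $\lambda$, and two prescribed marginals when the coupling is bounded and the reference process mixes. For decreasing couplings of total strength $\eta$ we find a sharp transition. The same conclusions hold if $\eta<1/(4\lambda+2)$. If $\eta>1/(4\lambda+2)$, every randomized algorithm may need exponentially many evaluations of the data to compute the value function at one point, although the minimizer remains unique for all $\eta<1$.
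\end{abstract}

\maketitle

\section{Introduction}

A Schr\"odinger bridge is the law closest in relative entropy to a reference process among those that join two given distributions \cite{leonard}. A running cost depending on the density turns it into a mean field game with local coupling \cite{lasrylions}. The optimality conditions are then two semilinear equations running in opposite directions of time, tied together at both ends by a nonlinear Sinkhorn system.

Grau and Henry-Labord\`ere \cite{GHL} proposed to solve this system in high dimension with a two-type branching diffusion. Their representation \cite[Proposition 3.1]{GHL} needs two smallness conditions, and they show that it can diverge without them. It also takes the boundary values of the potentials as given. These are fitted by neural networks, without an error bound. The question behind their method is therefore open: for which couplings can the bridge be computed at a cost that does not explode with the dimension?

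For a single semilinear heat equation the sign of the nonlinearity plays no role, since every Lipschitz nonlinearity is tractable on every horizon \cite{MLP}. The forward-backward problem behaves differently. We prove three results.
\begin{enumerate}
\item For increasing couplings there is a branching algorithm with no smallness condition, no bias and a dimension-free expected cost. It evaluates the potentials and samples the bridge exactly, using only the data of the problem (Theorem~\ref{thm:upper}).
\item Monotonicity is necessary. A nonlinearity with a negative slope somewhere produces the curse of dimensionality, on instances whose minimizer is unique (Theorem~\ref{thm:lower}).
\item For decreasing couplings the two bounds meet. The transition occurs at total strength $1/(4\lambda+2)$, where $\lambda$ is the terminal penalty (Corollary~\ref{cor}).
\end{enumerate}

\subsection{Related work}

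\paragraph{Monte Carlo methods for semilinear equations.}
Marked branching diffusions are unbiased under smallness conditions \cite{HOTTW}. Their range has been extended by Picard iteration \cite{BTWZ} and by certified bounds on the solution \cite{envelopes}. Multilevel Picard methods have polynomial cost on every horizon for semilinear heat equations \cite{MLP} and decoupled forward-backward equations \cite{HN}; see \cite{gradient} for gradient nonlinearities. In these parabolic problems information moves in one direction of time.

\paragraph{Forward-backward systems.}
Gu\'eant \cite{gueant} built a monotone iteration for the Hopf--Cole form of quadratic mean field games. The order structure that we use comes from his work. Coupled stochastic equations have been discretized in \cite{BZ,CCD}, and a Sinkhorn scheme for nonlocal interactions, with a local convergence analysis, is given in \cite{ECH}. Uniqueness is known to survive a mild failure of monotonicity \cite{CP}. We know of no earlier exact sampler for the nonlinear bridge at arbitrary coupling, and of no exponential lower bound for it.

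\paragraph{Exact simulation and lower bounds.}
We use Bernoulli factories \cite{NP,HNP,huber}, the von Neumann--Ulam scheme \cite{FL}, Nummelin's splitting \cite{nummelin}, Poisson rejection sampling \cite{BPR}, and the continuation method familiar from \cite{PW}. The lower bound passes from linear to nonlinear instability in the manner of Guo and Strauss \cite{GS}, and ends with a standard hiding argument \cite{novak}. The resulting picture resembles the computational transition of the hard-core model \cite{weitz,sly}. Here, however, the lower bound is unconditional and the transition lies strictly inside the uniqueness region.

\section{Semilinear Schr\"odinger bridges}

\subsection{Formulation}

Let $R$ be the law of a c\`adl\`ag Markov process $(X_t)_{t\in[0,T]}$ on a Polish space $E$, with marginals $R_t$. Write $P_{t,s}(x,\cdot)$ for the law of $X_s$ given $X_t=x$, with $s$ on either side of $t$. We assume that these kernels are jointly measurable, that they define a Markov process from every $(t,x)$ in each direction of time, and that $P_{t,s}(x,\cdot)\ll R_s$ for $s\neq t$. All densities are taken with respect to $R_t$.

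The data are measurable functions $\rho:E\to[e^{-B},e^B]$, $g:E\to[-B,B]$ and $a:[0,T]\times E\to[-B,B]^k$. The coupling is
\[
F(t,x,m)=\mathfrak f\big(a(t,x),m\big),\qquad \mathfrak f\in C^\infty\big(\R^k\times(0,\infty)\big).
\]
This includes the polynomials with variable coefficients of \cite{GHL}. Fix $\lambda\in[0,\infty]$ and put $\vt=\lambda/(1+\lambda)\in[0,1]$. We minimize
\begin{equation}\label{eq:J}
J(\QQ)=H(\QQ\,|\,R)+\int_0^T\!\!\int_E\mathcal F(t,x,q_t)\,\dd R_t\,\dd t+\mathcal G(q_T)
\end{equation}
over finite path measures $\QQ$ of finite entropy whose marginal densities $q_t$ satisfy $q_0=\rho$. Here $H(\QQ|R)=\int(u\log u-u+1)\,\dd R$ with $u=\dd\QQ/\dd R$, and $\mathcal F(t,x,m)=\int_1^mF(t,x,n)\,\dd n$. For finite $\lambda$,
\[
\mathcal G(q)=\int_E\big[\lambda(q\log q-q)-(1+\lambda)\,g\,q\big]\,\dd R_T .
\]
For $\lambda=\infty$ we set $\mathcal G=0$ and impose $q_T=e^g$. Thus $\lambda=0$ is a mean field game with terminal cost $-g$, and $\lambda=\infty$ prescribes both marginals. In between, $g=\vt\log(\dd\mu_T/\dd R_T)$ gives the penalty $\lambda\,\mathrm{KL}(\cdot\|\mu_T)$ of \cite{GHL}, up to a constant. We do not require $\rho$ to have mass one, since normalizing it only rescales the density in $F$ and shifts $g$.

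A \emph{solution} is a pair $(\varphi,\psi)$ of positive measurable functions on $[0,T]\times E$, with bounded logarithms, such that
\begin{equation}\label{eq:duhamel}
\begin{aligned}
\varphi(t,\cdot)&=P_{t,T}\varphi(T,\cdot)-\int_t^TP_{t,s}[F\varphi](s,\cdot)\,\dd s,\\
\psi(t,\cdot)&=P_{t,0}\psi(0,\cdot)-\int_0^tP_{t,s}[F\psi](s,\cdot)\,\dd s,
\end{aligned}
\end{equation}
where $F$ is evaluated at $m=\varphi\psi$, and
\begin{equation}\label{eq:sinkhorn}
\varphi(0,\cdot)\,\psi(0,\cdot)=\rho,\qquad \varphi(T,\cdot)=e^{g}\,\psi(T,\cdot)^{-\vt}.
\end{equation}
Equations \eqref{eq:duhamel} are equivalent to the Feynman--Kac formulas
\begin{equation}\label{eq:FK}
\varphi(t,x)=\E_{t,x}\big[\varphi(T,X_T)e^{-\int_t^TF}\big],\qquad
\psi(t,x)=\E_{t,x}\big[\psi(0,X_0)e^{-\int_0^tF}\big].
\end{equation}
The value function is $-\log\varphi$. The \emph{bridge} is the measure
\[
\PP=\psi(0,X_0)\,e^{-\int_0^TF}\,\varphi(T,X_T)\,R,
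\]
whose marginal densities are $m(t,\cdot)$ by the Markov property.

\begin{remark}[Brownian references]
For stationary Brownian motion on a flat torus $(\R/\ell\mathbb Z)^d$, both families of kernels are the heat semigroup. Then \eqref{eq:duhamel}--\eqref{eq:sinkhorn} is the periodic version of the system in \cite{GHL}, with $c=1$ and $\bar\varphi(t)=\psi(T-t)$. On $\R^d$ one can start Brownian motion from a Gaussian law, with marginal densities $r_t$, and take $\bar\varphi(T-t)=r_t\psi(t)$. In both cases a transition costs $O(d)$ operations.
\end{remark}

\begin{proposition}[Optimality and uniqueness]\label{prop:opt}
Suppose that $m\,\partial_mF\ge-\gamma(t)$ with $\gamma\ge0$ and $\int_0^T\gamma<1$. Then the bridge of any solution is the unique minimizer of \eqref{eq:J}. For $\lambda<\infty$ there is at most one solution. For $\lambda=\infty$ the same holds up to $(\varphi,\psi)\mapsto(c\varphi,\psi/c)$, provided that $P_{0,T}(x,\cdot)\ge\delta R_T$ for all $x$ and some $\delta>0$.
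\end{proposition}

\noindent The proof is in Appendix~\ref{app:opt}.

\subsection{Main results}

We charge one unit of cost for an evaluation of $\rho$, $g$ or $a$, for a draw from $R_0$ or $P_{t,s}(x,\cdot)$, for a uniform random number, and for an elementary operation on real numbers. An algorithm may also read the Chebyshev coefficients of finitely many fixed smooth functions. These do not depend on $E$, $R$, $\rho$, $g$ or $a$. Consider three regimes.
\begin{itemize}
\item[(M)] \emph{Monotone coupling.} $\lambda<\infty$, $\partial_mF\ge0$, and $|F(t,x,m)-F(t,x',m)|\le B$ for all $t,x,x',m$.
\item[(H)] \emph{Hard constraint.} $\lambda=\infty$, $\partial_mF\ge0$, $|F|\le B$, and $\int\rho\,\dd R_0=\int e^g\,\dd R_T$. For some $\delta\in(0,1)$ and all $x$, $P_{0,T}(x,\cdot)\ge\delta R_T$ and $P_{T,0}(x,\cdot)\ge\delta R_0$. A draw from $(P_{0,T}(x,\cdot)-\delta R_T)/(1-\delta)$ has unit cost. We normalize $\int\varphi(T,\cdot)\,\dd R_T=1$.
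\item[(W)] \emph{Weak coupling of either sign.} $\lambda<\infty$ and $|m\,\partial_mF|\le\gamma(t)$, where
\[
\int_0^T\gamma\le\eta<\eta_c:=\frac1{4\lambda+2}=\frac{1-\vt}{2(1+\vt)} .
\]
\end{itemize}
Regime (M) contains $V(t,x)+\chi(t)f(m)$ for all bounded $V$, all bounded $\chi\ge0$ and all smooth nondecreasing $f$. Examples are the Gross--Pitaevskii coupling $\kappa m$ and the entropic coupling $\kappa\log m$, for every $\kappa>0$.

\begin{theorem}[Exact simulation]\label{thm:upper}
Assume \textnormal{(M)}, \textnormal{(H)} or \textnormal{(W)}. Then \eqref{eq:duhamel}--\eqref{eq:sinkhorn} has a unique solution. There is a constant $C$, depending only on $T,\lambda,B,\mathfrak f$ and on $\delta$ or $\eta$, such that the following hold.
\begin{itemize}
\item[(i)] At any $(t,x)$, each of $\varphi$, $\psi$, $\log\varphi$ and $m$ has an unbiased estimator with values in $[-C,C]$ and expected cost at most $C$.
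\item[(ii)] For any $x$ and $t_1,\dots,t_n$, an exact sample of $(X_{t_1},\dots,X_{t_n})$ under $\PP(\,\cdot\,|X_0=x)$, or under $\PP$ normalized, can be drawn at expected cost at most $C(n+1)$.
\end{itemize}
\end{theorem}

In particular, root mean square error $\varepsilon$ costs $O(\varepsilon^{-2})$ uniformly in the state space. This rate cannot be improved, because $F=0$, $\lambda=0$ is the integration of a bounded function.

\begin{theorem}[Curse of dimensionality]\label{thm:lower}
Let $T>0$ and $\lambda<\infty$. Let $f\in C^\infty(0,\infty)$ satisfy $0<\bar\kappa:=\sup_m(-mf'(m))<\infty$, and let $\eta_c<\eta<1$. There are constants $m_*,c>0$ and a smooth $\chi\ge0$ with $\bar\kappa\int_0^T\chi=\eta$ such that the following holds for
\[
F(t,x,m)=\chi(t)\big(f(m)-f(m_*)\big).
\]
For every large $d$ there are a flat $d$-dimensional torus, with stationary Brownian reference, and a finite family of data $(\rho,g)$ such that:
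\begin{itemize}
\item[(i)] $\rho/m_*$ and $e^g/m_*^\vt$ take values in $[\frac12,\frac32]$, and each instance has a unique solution;
\item[(ii)] any randomized algorithm that returns $\varphi(0,0)$ within $c$, with probability at least $2/3$ on each instance, makes on one of them an expected number of at least $e^{cd}$ evaluations of the data.
\end{itemize}
\end{theorem}

The lower bound allows adaptive queries and unlimited computation between them. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{corollary}[Dichotomy and threshold]\label{cor}
Fix $T>0$, $\lambda<\infty$ and a smooth $f$ with $\bar\kappa<\infty$. Consider the evaluation of $\varphi(0,0)$ on flat tori, for couplings $V(t,x)+\chi(t)f(m)$ with $\chi\ge0$.
\begin{itemize}
\item[(a)] If $f$ is nondecreasing, the cost is $O(\varepsilon^{-2})$ uniformly in $d$, for every bound on $V,\chi,\log\rho,g$. Otherwise there is a smooth $\chi$ for which a fixed accuracy costs $e^{cd}$.
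\item[(b)] Suppose that $\sup_m|mf'(m)|=\bar\kappa>0$, as holds for nonconstant nonincreasing $f$. On the class $\bar\kappa\int_0^T\chi\le\eta$, the first alternative holds if $\eta<1/(4\lambda+2)$ and the second if $\eta>1/(4\lambda+2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} under (M) for (a), and under (W) with $\gamma=\bar\kappa\chi$ for (b). The lower bounds follow from Theorem~\ref{thm:lower}, since $\eta_c\le\frac12$.
\end{proof}

\section{Branching diffusions}

\subsection{Branching representation}

As in \cite{GHL} we use two types of particles. A state is $z=(t,x,\sigma)$ with $\sigma=\pm$, and $z^*=(t,x,-\sigma)$. Put $\Phi(t,x,+)=\varphi(t,x)$ and $\Phi(t,x,-)=\psi(t,x)$, and write $u^*(z)=u(z^*)$ for any function $u$. The exit boundary $\partial$ consists of the states $(T,x,+)$ and $(0,x,-)$.

Fix $\beta>0$. Let $K$ be the Markov kernel that runs the reference process in the time direction $\sigma$ for an $\mathrm{Exp}(\beta)$ duration, and stops earlier if it reaches $\partial$. Define
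\[
h(z,p,q)=\begin{cases}
p\,\big(1-F(t,x,pq)/\beta\big),& z\notin\partial,\\
e^{g(x)}q^{-\vt},& z=(T,x,+),\\
\rho(x)/q,& z=(0,x,-).
\end{cases}
\]
By variation of constants, for any $\beta$ the system \eqref{eq:duhamel}--\eqref{eq:sinkhorn} is equivalent to
\begin{equation}\label{eq:fix}
\Phi=K\big[h(\cdot,\Phi,\Phi^*)\big].
\end{equation}
The Sinkhorn conditions are thus treated as further branching rules.

\begin{proposition}[A priori bound]\label{prop:bound}
Under \textnormal{(M)}, \textnormal{(H)} or \textnormal{(W)}, every solution satisfies $|\log\Phi|\le L$, where $L$ depends only on the parameters listed in Theorem~\ref{thm:upper}.
\end{proposition}

From now on $\beta$ is a constant, depending on the same parameters, with
\[
\beta\ge1+4\big(|F|+|m\,\partial_mF|\big)\qquad\text{for }|\log m|\le2L .
\]
Under (H) we modify $K$ to build in the normalization. The measure $K((0,x,+),\cdot)$ contains the component $\delta e^{-\beta T}R_T$, carried by the states $(T,\cdot,+)$. We move this mass to a cemetery state, where $h=1$. Appendix~\ref{app:stab} shows that \eqref{eq:fix} then characterizes the normalized solutions.

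\subsection{A particle that reverses time}

Iterating \eqref{eq:fix} produces trees like those of \cite{GHL}, which can diverge at strong coupling. The linearized equation is better behaved. For a diffusion reference, let $u$ and $v$ be the variations of $\log\varphi$ and $-\log\psi$, and put $c=m\,\partial_mF$. Formally,
\[
\partial_tu+\mathcal L^+u+c\,(v-u)=0,\qquad-\partial_tv+\mathcal L^-v+c\,(u-v)=0,
\]
with $v=u$ at time $0$ and $u=\vt v$ at time $T$. Here $\mathcal L^\pm$ are the forward and backward generators of the bridge. If $c\ge0$, these equations describe a single particle that reverses its direction of time at rate $c$, like Kac's telegraph process \cite{kac}. It is reflected at time $0$ and killed with probability $1-\vt$ at time $T$. It does not branch, and its lifetime is bounded in mean independently of the dimension.

The next statement makes this precise. At a solution $\Phi$, define
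\[
Au=K\big[\partial_ph\;u+\partial_qh\;u^*\big],\qquad
|A|u=K\big[|\partial_ph|\,u+|\partial_qh|\,u^*\big],
\]
with the derivatives evaluated at $(\Phi,\Phi^*)$.

\begin{proposition}[Stability]\label{prop:stab}
Under \textnormal{(M)}, \textnormal{(H)} or \textnormal{(W)}, there is an integer $n_0$, depending only on the same parameters, such that $|A|^{n_0}1\le\frac18$ at every solution.
\end{proposition}

\noindent Propositions~\ref{prop:bound} and~\ref{prop:stab} are proved in Appendix~\ref{app:stab}.

\section{Exact Monte Carlo form of the nonlinear Sinkhorn system}

\begin{definition}[Sampler]
A \emph{sampler} for a function $u$ is a randomized algorithm that, on input $z$, returns a number with mean $u(z)$. It has \emph{bound} $b$ if its output always lies in $[-b,b]$. Its \emph{cost} is the supremum over $z$ of its expected cost.
\end{definition}

\begin{proposition}[Operations on samplers]\label{prop:calc}
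Given bounded samplers for the functions involved, one can construct a bounded sampler for each of the following.
\begin{itemize}
\item[(a)] Sums, products, and integrals against a Markov kernel that can be simulated.
\item[(b)] The function $u$ itself, with outputs in $\{v_0,v_1\}$, if $v_0<u_0\le u\le u_1<v_1$ for constants $u_i,v_i$.
\item[(c)] $\Theta(u_1,\dots,u_j)$, if $\Theta$ is smooth near a compact box containing the range of $(u_1,\dots,u_j)$.
\item[(d)] $(I-S)^{-1}u$, if $Su(z)=\E[\omega(z,U)\,u(Z(z,U))]$, where $U$ and $Z$ can be simulated, $\omega$ has a bounded sampler, and $\sup_z\E|\omega(z,U)|\le\frac18$.
\end{itemize}
The new bound, the expected number of calls to the given samplers and simulators, and the expected overhead depend only on the given bounds, on $u_i,v_i$, on $\Theta$ and on the box. In \textnormal{(d)} the new bound is twice that of $u$, and $u$ is called at most twice on average.
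\end{proposition}

\noindent The proof is in Appendix~\ref{app:calc}. Part (b) is what prevents the bounds from growing when samplers are nested.

\subsection{Meta-algorithm for the potentials}

For $s\in[0,1]$ replace $(F,\rho,e^g)$ by $(sF,\,1-s+s\rho,\,1-s+se^g)$, and denote the corresponding rule by $h^s$. At $s=0$ the solution is $\Phi=1$. Suppose that we have a sampler for the solution $\Phi$ at level $s$, and let $s'>s$. Then $\Phi+D$ solves \eqref{eq:fix} at level $s'$ if and only if
\begin{equation}\label{eq:T}
D=\mathcal T(D):=(I-A)^{-1}K\big[h^{s'}(\Phi+D)-h^s(\Phi)-\partial_ph^s(\Phi)D-\partial_qh^s(\Phi)D^*\big],
\end{equation}
where $h^s(\Phi)$ stands for $h^s(\cdot,\Phi,\Phi^*)$. If $|D|\le r$ and $s'-s\le r^2$, the bracket is $O(r^2)$. It therefore suffices to evaluate it with probability $O(r)$, and the recursion becomes subcritical. The constants $C_0$ and $r$ below are fixed in Appendix~\ref{app:upper}.

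\begin{algorithm}[H]
\small
\caption{Sampler for the increment $D$}\label{alg:D}
\KwIn{A state $z$ and a sampler for $\Phi$.}
With probability $1-C_0r$, return $0$\;
Otherwise run the sampler for $\mathcal T(D)(z)$ given by Proposition~\ref{prop:calc}, answering each call to $D$ by an independent run of this algorithm\;
Return the result divided by $C_0r$\;
\end{algorithm}

\subsection{Meta-algorithm for sampling}

After $\lceil r^{-2}\rceil$ steps we have a sampler at $s=1$. The bridge is then obtained by rejection, with coins supplied by Proposition~\ref{prop:calc}(b) and (c).

\begin{algorithm}[H]
\small
\caption{Exact sample of the bridge}\label{alg:P}
\KwIn{A starting point $x$ and times $t_1,\dots,t_n$.}
Draw a Poisson process $\Pi$ of rate $\beta$ on $[0,T]$\;
Simulate the reference process from $(0,x)$ at the times of $\Pi$, at $t_1,\dots,t_n$ and at $T$\;
For each $t\in\Pi$, flip a coin with bias $\frac12-F(t,X_t,m(t,X_t))/\beta$\;
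Flip a coin with bias $\varphi(T,X_T)/(2e^L)$\;
If all coins show heads, return $(X_{t_1},\dots,X_{t_n})$; otherwise start again\;
\end{algorithm}

\section{Discussion}

The lower bound has a simple heuristic explanation. In high dimension a Brownian particle started near the origin increases $|x|^2/d$ at unit speed, whichever way it moves in time. The reversing particle therefore drifts outwards, and information flows inwards. A negative reversal rate amplifies this information on each crossing of $[0,T]$, while the terminal condition damps it. The two effects balance at $\eta_c$. Above $\eta_c$, about $d$ crossings turn an exponentially small change in the data into a change of order one at the origin. The entropy estimate behind Proposition~\ref{prop:opt} does not detect this, because the affected region has very small volume.

Our results have several limits. The constant in Theorem~\ref{thm:upper} grows very fast with the coupling and the horizon, and we make no claim about practical running times. The marginals must be comparable to those of the reference process, and regime (H) needs a bounded coupling. Theorem~\ref{thm:lower} concerns the value at a prescribed point, for bounded measurable data. It uses a profile $\chi$ concentrated near $T/2$. The threshold for constant $\chi$, the critical case $\eta=\eta_c$, and the complexity of averaged quantities above the threshold remain open.

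\appendix

\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}

We abbreviate $\varphi(t,\cdot)$ to $\varphi_t$, and similarly for $\psi$ and $m$.

\paragraph{Step 1: verification.}
Let $\QQ$ be admissible. Since $\log(\dd\PP/\dd R)$ is bounded and $q_0=m_0$,
\[
H(\QQ|R)-H(\PP|R)=H(\QQ|\PP)+\int\log\varphi_T\,(q_T-m_T)\,\dd R_T-\int_0^T\!\!\int F\,(q_t-m_t)\,\dd R_t\,\dd t .
\]
For finite $\lambda$, \eqref{eq:sinkhorn} gives
\begin{equation}\label{eq:phiT}
-\log\varphi_T=\lambda\log m_T-(1+\lambda)g,
\end{equation}
which is the derivative of the convex functional $\mathcal G$ at $m_T$. For $\lambda=\infty$ we have $q_T=m_T$. Moreover $q\mapsto\mathcal F(t,x,q)+\gamma(t)\,q\log q$ is convex, so
\[
\mathcal F(q)-\mathcal F(m)-F(m)(q-m)\ge-\gamma(t)\big(q\log(q/m)-q+m\big).
\]
Taking a marginal decreases relative entropy. Hence $J(\QQ)-J(\PP)\ge(1-\int_0^T\gamma)\,H(\QQ|\PP)$.

\paragraph{Step 2: uniqueness of the potentials.}
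By Step 1, two solutions have the same bridge, and hence the same $m_t$ almost everywhere. For finite $\lambda$ they have the same $\varphi_T$ almost everywhere, by \eqref{eq:phiT}. For $\lambda=\infty$ the products $\psi_0(x)\varphi_T(y)$ agree $R_0\otimes R_T$-almost everywhere, so the same holds after rescaling. Absolute continuity of the kernels and \eqref{eq:FK} now determine $\varphi_t$ everywhere for $t<T$. Then \eqref{eq:sinkhorn} and \eqref{eq:FK} determine $\psi_0$, $\psi$ and $\varphi_T$ everywhere. \qed

\section{Proofs of Propositions \ref{prop:bound} and \ref{prop:stab}}\label{app:stab}

For a function $w(z)=w_\sigma(t)$ that is absolutely continuous in $t$ and independent of $x$, put $\dot w=\sigma\,\partial_tw$. Let $Z_s$ be the state of a particle after it has run for a duration $s$. Integrate the derivatives of $e^{-\beta s}w(Z_s)$ and $e^{-\beta s}\E[(\Phi w)(Z_s)]$ up to the exit time, using $\frac{\dd}{\dd s}\E[\Phi(Z_s)]=\E[(F\Phi)(Z_s)]$ from \eqref{eq:duhamel}. For the unmodified kernel $K$ this gives
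\begin{align}
w&=K\big[\one_\partial\,w+\one_{\partial^c}\,(w-\dot w/\beta)\big],\label{eq:id1}\\
\Phi w&=K\big[\one_\partial\,\Phi w+\one_{\partial^c}\,\Phi\,\big((1-F/\beta)w-\dot w/\beta\big)\big].\label{eq:id2}
\end{align}
Put $Y_+=\log\varphi$ and $Y_-=-\log\psi$.

\paragraph{Step 1: the bound under (M).}
Fix $x_0\in E$. Let $\bar m(t)=e^{-(B+1)(2t+1)}$ and
\[
\bar Y_\pm(t)=M+\int_0^tF(s,x_0,\bar m(s))\,\dd s\mp(B+1)(t+\tfrac12),\qquad\bar\Phi_\pm=e^{\pm\bar Y_\pm}.
\]
Then $\bar\Phi\bar\Phi^*=\bar m$. For every $x$,
\[
\bar Y_+'\le F(t,x,\bar m)-1,\qquad\bar Y_-'\ge F(t,x,\bar m)+1,\qquad\bar Y_-(0)\ge\bar Y_+(0)-\log\rho+1 .
\]
As $\vt<1$, there is $M_0$, depending only on the parameters, such that $\bar Y_+(T)\ge g+\vt\bar Y_-(T)+1$ for all $M\ge M_0$.

Let $M\ge M_0$ be minimal such that $Y\le\bar Y$. For this step only, take $\beta$ so large that $h$ is nondecreasing in $p$ on a compact square containing the values of $(\Phi,\Phi^*)$ and $(\bar\Phi,\bar\Phi^*)$. It is nonincreasing in $q$ because $\partial_mF\ge0$. By \eqref{eq:fix}, \eqref{eq:id1} and the four inequalities above, there is $\epsilon>0$ with
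\[
\varphi\le K[h(\bar\Phi)]_+\le\bar\Phi_+-\epsilon,\qquad\psi\ge K[h(\bar\Phi)]_-\ge\bar\Phi_-+\epsilon .
\]
Thus $\sup(Y-\bar Y)<0$, which forces $M=M_0$. Replacing $M$ by $-M$ and $B+1$ by $-(B+1)$ reverses all the inequalities and bounds $Y$ from below.

\paragraph{Step 2: the bound under (W).}
Let $S=\sup|\log m|$, $U=\sup|Y_+(T,\cdot)|$ and $\Gamma(t)=\int_0^t\gamma$. We have $|F|\le C+\gamma S$. By \eqref{eq:FK} and \eqref{eq:sinkhorn},
\[
|Y_+(t,\cdot)|\le C+U+S\big(\Gamma(T)-\Gamma(t)\big),\qquad|Y_-(t,\cdot)|\le C+U+S\big(\Gamma(T)+\Gamma(t)\big).
\]
Hence $S\le C+2U+2\eta S$ and $U\le C+\vt(U+2\eta S)$. Eliminating $U$ gives $S\le C+(\eta/\eta_c)S$. This bounds $S$, then $U$, then $Y$.

\paragraph{Step 3: the bound under (H).}
By \eqref{eq:FK} and the normalization, $\varphi_0\ge\delta e^{-BT}$ and $\int\varphi_0\,\dd R_0\le e^{BT}$. So $\psi_0\le e^{B+BT}/\delta$, and $\int\psi_0\,\dd R_0\ge e^{-B-BT}$ by Jensen's inequality. It follows that
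\[
\delta e^{-B-2BT}\le\psi_T\le e^{B+2BT}/\delta .
\]
This bounds $\log\varphi_T$, and then in turn $\log\varphi$, $\log\psi_0$ and $\log\psi$. Proposition~\ref{prop:bound} is proved.

\paragraph{Step 4: the modified kernel.}
A normalized solution satisfies the modified equation \eqref{eq:fix}. Conversely, let $\Phi$ satisfy that equation and have bounded logarithm. Then \eqref{eq:sinkhorn} holds, and so does \eqref{eq:FK}, except possibly for $\varphi_0$. If $\varphi^\natural_0$ is the value given by \eqref{eq:FK}, then
\[
\varphi_0=\varphi_0^\natural+\delta e^{-\beta T}\Big(1-\int\varphi_T\,\dd R_T\Big).
\]
The Markov property gives
\[
\int\psi_0\varphi_0^\natural\,\dd R_0=\int\psi_T\varphi_T\,\dd R_T=\int e^g\,\dd R_T=\int\rho\,\dd R_0=\int\psi_0\varphi_0\,\dd R_0 .
\]
Therefore $\int\varphi_T\,\dd R_T=1$, and $\Phi$ is a normalized solution.

\paragraph{Step 5: a Lyapunov function.}
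It suffices to find $w$ such that
\begin{equation}\label{eq:lyap}
1\le w\le C,\qquad|A|(\Phi w)\le\Phi w-1/C .
\end{equation}
Indeed, $|A|$ then contracts $\Phi w$ by a fixed factor, and $\Phi w$ is comparable to $1$.

Put $c=m\,\partial_mF$. Off $\partial$ we have $\partial_ph=1-(F+c)/\beta>0$ and $\Phi^*\partial_qh=-c\,\Phi/\beta$. For the unmodified kernel, \eqref{eq:id2} gives $\Phi w-|A|(\Phi w)=K[\Phi\,\xi]$, where
\[
\xi=\begin{cases}
(-\dot w+c\,w-|c|\,w^*)/\beta&\text{off }\partial,\\
w-\vt w^*&\text{at }(T,x,+),\\
w-w^*&\text{at }(0,x,-).
\end{cases}
\]
So \eqref{eq:lyap} follows from $1\le w\le C$ and $\xi\ge1/\beta$. Let $\epsilon(t)=2e^{(\beta+1)t}$, so that $\epsilon'\ge\beta\epsilon+2$, and let $M$ be a large constant.

Under (M), take $w_-=M+t$ and $w_+=w_--\epsilon(t)$. Since $0\le c\le\beta$, we have $\beta\xi\ge1$ off $\partial$. At the two ends $\xi$ equals $2$ and $(1-\vt)(M+T)-\epsilon(T)$, and the latter is at least $1$ for large $M$.

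Under (W), take $w_\pm=M/2\mp\big(M\Gamma(t)+t+\frac12\big)$. Then $w+w^*=M$ and $-\dot w=M\gamma+1$, so $\beta\xi\ge1$ off $\partial$. At time $0$, $\xi=1$. At time $T$,
\[
\xi\ge(1+\vt)\big(M(\eta_c-\eta)-T-\tfrac12\big)\ge1
\]
for large $M$. In both regimes the minimum of $w$ is $w_+(T)\ge1$.

Under (H), take $w_+=M+T-t$ and $w_-=w_+-\epsilon(T-t)$. As under (M), $\beta\xi\ge1$ off $\partial$, and $\xi=2$ at $(T,x,+)$. Now lower the value of $w$ at the states $(0,x,+)$ to $w_-(0)-1$. This makes $\xi=1$ at $(0,x,-)$, so \eqref{eq:lyap} holds at all states other than $(0,x,+)$. At such a state the unmodified operator gives at most $\varphi_0(x)(M+T)$, and the modification removes $\delta e^{-\beta T}w_-(T)$. Hence
\[
\big(\Phi w-|A|(\Phi w)\big)(0,x,+)\ge\delta e^{-\beta T}(M-2)-e^L\big(\epsilon(T)+1\big)\ge1
\]
for large $M$. \qed

\section{Proof of Proposition \ref{prop:calc}}\label{app:calc}

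Every call uses fresh randomness, and the decision to make it depends only on the past. The expected total cost of the calls is therefore at most their expected number times the cost of one call.

We use Huber's linear Bernoulli factory \cite{huber}. Given $C>1$, $\epsilon\in(0,1)$ and independent coins of unknown bias $p\le(1-\epsilon)/C$, it returns a coin of bias $Cp$. It uses at most $9.5\,C/\epsilon$ flips on average, with a bounded number of operations per flip. For $C\le1$, thinning does the same job.

\paragraph{Step 1: parts (a) and (b).}
For (a), add or multiply independent outputs, or call the sampler at a point drawn from the kernel. For (b), enlarge the bound $b$ so that $|v_0|,|v_1|\le b$. One call and one uniform number give a coin of bias $p=(u+2b)/(4b)$. Two linear factories then give coins of bias
\[
p_1=\frac{4b}{v_1+2b}\,p,\qquad p_2=\frac{v_1+2b}{v_1-v_0}\,(1-p_1)=\frac{v_1-u}{v_1-v_0}.
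\]
Both biases are bounded away from $1$. Return $v_0$ if the last coin shows heads, and $v_1$ otherwise.

\paragraph{Step 2: part (c).}
Rescale the box to $[-1,1]^j$. The Chebyshev polynomials satisfy $|T_n|\le1$ on $[-1,1]$ and
\[
T_{2n}=2T_n^2-1,\qquad T_{2n+1}=2T_nT_{n+1}-T_1 .
\]
Samplers with bound $2$ for the terms on the right give a sampler with bound $10$ for the left side. Part (b) restores the bound $2$ at the price of a constant factor in the number of calls. By induction, $T_n(u_i)$ has a sampler with bound $2$ that uses $O(n^\alpha)$ calls and operations, for an absolute constant $\alpha$.

Expand $\Theta=\sum_\nu c_\nu\prod_iT_{\nu_i}$. The coefficients decay faster than any power of $|\nu|$, because $\Theta(\cos\theta_1,\dots,\cos\theta_j)$ is smooth and periodic. Draw $\nu$ with probability $|c_\nu|/\|c\|_1$ by sequential search. Return $\operatorname{sign}(c_\nu)\|c\|_1$ times a product of independent outputs for the $T_{\nu_i}(u_i)$. This is unbiased, has bound $2^j\|c\|_1$, and has finite expected cost.

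\paragraph{Step 3: part (d).}
Let $b_0$ be the bound for $\omega$. Averaging $\lceil64b_0^2\rceil$ outputs gives $\hat\omega$ with conditional mean $\omega(z,U)$ and $p(z):=\E|\hat\omega|\le\frac14$. A \emph{trial} draws $(U,\hat\omega)$ and succeeds with probability $|\hat\omega|/b_0$. Trials are coins of bias $p(z)/b_0$, so the linear factory gives a coin of bias $2p(z)\le\frac12$.

Run the following chain from $z$ with initial weight $1$. At each state flip this coin, and stop on tails. On heads, repeat new trials until one succeeds, move to its $Z$, and multiply the weight by $\operatorname{sign}(\hat\omega)/2$. The expected number of these new trials is at most $2p\cdot b_0/p=2b_0$ per state. One step of the weighted chain has mean operator $S$.

Return the sum, over the visited states, of the weight times an output for $u$. Its mean is $\sum_nS^nu(z)$. The weights have modulus $2^{-n}$, and the expected number of visited states is at most $2$. \qed

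\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The interpolation in $s$ preserves (M), (H) and (W), as well as all upper bounds on $|F|$ and $|m\,\partial_mF|$. So the same $L$, $\beta$ and $n_0$ work for every $s$. Uniqueness follows from Proposition~\ref{prop:opt}.

\paragraph{Step 1: the equation for the increment.}
Suppose that a solution $\Phi$ at level $s$ has a sampler with bound $2e^L$ and cost $n_s$. Put $r_0=e^{-L}/2$. Since $h^s$ is affine in $s$, Taylor's formula writes the bracket in \eqref{eq:T} as
\begin{equation}\label{eq:taylor}
(s'-s)M_0+M_1D^2+M_2DD^*+M_3(D^*)^2 .
\end{equation}
On each piece of the definition of $h$, the $M_i$ are fixed smooth functions of $(s,a,\rho,g,\Phi,\Phi^*,D,D^*)$. For $|D|\le r_0$ these arguments stay in a fixed compact box.

Choosing one of the two terms of $A$ with a fair coin puts $A$ in the form of Proposition~\ref{prop:calc}(d), apart from the bound on $\E|\omega|$. Its weight has a sampler by part (c). Composing $n_0$ steps does the same for $A^{n_0}$, now with $\E|\omega|=|A|^{n_0}1\le\frac18$. Moreover,
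\[
(I-A)^{-1}=(I-A^{n_0})^{-1}\sum_{j<n_0}A^j .
\]
Consequently there is $C_0\ge1$, independent of $s$ and $n_s$, with the following properties whenever $r\le r_0$ and $0\le s'-s\le r^2$.
\begin{itemize}
\item On the ball $\|D\|_\infty\le r$, the map $\mathcal T$ is bounded by $C_0r^2$ and is $C_0r$-Lipschitz.
\item Any sampler with bound $r$, for any function $D$, yields a sampler for $\mathcal T(D)$ with bound $C_0r^2$. It makes at most $C_0$ calls to $D$ on average, and its other expected cost is at most $C_0(1+n_s)$.
\end{itemize}
For the second property, sample the factors in \eqref{eq:taylor} independently. The samplers for the $M_i$ are built for the range $[-r_0,r_0]$, so their constants do not depend on $r$.

Fix $r=\min\{r_0,1/(2C_0^2)\}$. Then $\mathcal T$ is a contraction of the ball, with a fixed point $D$. The function $\Phi+D\ge r_0$ is a solution at level $s'$, and it again obeys Proposition~\ref{prop:bound}.

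\paragraph{Step 2: the recursion terminates.}
Truncate Algorithm~\ref{alg:D} by answering every call at depth $j$ with $0$. By induction on $j$, the truncated algorithm has bound $C_0r^2/(C_0r)=r$ and mean $\mathcal T^j(0)$. Each call makes at most $C_0^2r\le\frac12$ further calls on average. The expected number of calls at depth $i\le j$ is thus at most $2^{-i}$, and the expected cost is at most $C(1+n_s)$, uniformly in $j$.

With common randomness, the full and truncated algorithms coincide unless the latter reaches depth $j$. This has probability at most $2^{-j}$. The full algorithm therefore terminates almost surely, with bound $r$ and mean $\lim_j\mathcal T^j(0)=D$. By Fatou's lemma its cost is at most $C(1+n_s)$.

\paragraph{Step 3: continuation.}
Add the samplers for $\Phi$ and $D$, and restore the bound $2e^L$ by Proposition~\ref{prop:calc}(b). This gives $n_{s'}\le C(1+n_s)$. Starting from $\Phi=1$, we reach $s=1$ in $\lceil r^{-2}\rceil$ steps. This proves existence and, with Proposition~\ref{prop:calc}(c), part (i).

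\paragraph{Step 4: exact sampling.}
The biases in Algorithm~\ref{alg:P} lie in a fixed compact subset of $(0,1)$, so each coin has bounded expected cost. Given the path, the probability that all coins show heads is
\[
\frac{e^{-\beta T/2}}{2e^L}\;e^{-\int_0^TF}\,\varphi(T,X_T).
\]
This is proportional to the density of $\PP(\,\cdot\,|X_0=x)$ with respect to the reference process started at $x$. By \eqref{eq:FK} its mean is at least $\frac12e^{-\beta T/2-2L}$. The algorithm is therefore exact, and its expected number of attempts is bounded. For the unconditioned law, first draw $x$ from $\rho R_0$, normalized, by rejection from $R_0$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Setting.}
Choose $m_*$ such that $\kappa:=-m_*f'(m_*)$ satisfies $\eta_1:=\eta\kappa/\bar\kappa>\eta_c$. Take $\chi=\gamma/\kappa$, where $\gamma\ge0$ is smooth, has integral $\eta_1$, and is supported in $[T/2-w,T/2+w]$. The width $w<T/4$ is fixed in Step 1. Then $\bar\kappa\int\chi=\eta$.

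Since $\eta_1<1$, there is a bounded smooth $\tilde f$ that equals $f$ on an open interval $\mathcal I\ni m_*$ and satisfies
\[
\tilde\eta:=\sup_m|m\tilde f'(m)|\int_0^T\chi<1 .
\]
Put $\tilde F=\chi(t)(\tilde f(m)-f(m_*))$. Proposition~\ref{prop:opt} gives uniqueness for both $F$ and $\tilde F$. We work with $\tilde F$ until the end of Step 5. Constants $C$ do not depend on $d$.

Let $P_\tau$ be the heat semigroup of the torus. The data $\rho^0=m_*$, $e^{g^0}=m_*^\vt$ have the solution $(\varphi,\psi)=(1,m_*)$. Write $\varphi=1+u_+$ and $\psi=m_*(1+u_-)$, and insert \eqref{eq:sinkhorn} into \eqref{eq:duhamel}. The system becomes $u=\Lambda u+Q(u)$, where
\begin{align*}
(\Lambda u)_+(t)&=-\vt P_{T-t}u_-(T)+\int_t^T\gamma(s)P_{s-t}(u_++u_-)(s)\,\dd s,\\
(\Lambda u)_-(t)&=-P_tu_+(0)+\int_0^t\gamma(s)P_{t-s}(u_++u_-)(s)\,\dd s .
\end{align*}
The remainder $Q(u)$ has the same form, with the linear expressions under the semigroup replaced by smooth pointwise functions of $u$ that are $O(|u|^2)$.

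\paragraph{Step 1: an unstable mode and a majorant.}
For $\zeta\in\mathbb C$ consider the equation
\begin{equation}\label{eq:ode}
\alpha'=\zeta\begin{pmatrix}1&0\\0&-1\end{pmatrix}\alpha+\gamma(t)\,\mathsf N\alpha,\qquad
\mathsf N=\begin{pmatrix}-1&-1\\1&1\end{pmatrix},\qquad\alpha=\begin{pmatrix}\alpha_+\\\alpha_-\end{pmatrix}.
\end{equation}
Its solutions satisfy
\begin{equation}\label{eq:voc}
\begin{aligned}
\alpha_+(t)&=e^{-\zeta(T-t)}\alpha_+(T)+\int_t^Te^{-\zeta(s-t)}\gamma\,(\alpha_++\alpha_-)\,\dd s,\\
\alpha_-(t)&=e^{-\zeta t}\alpha_-(0)+\int_0^te^{-\zeta(t-s)}\gamma\,(\alpha_++\alpha_-)\,\dd s .
\end{aligned}
\end{equation}
As $\mathsf N^2=0$, the propagator across the support of $\gamma$ tends to $I+\eta_1\mathsf N$ when $w\to0$. The propagator over $[0,T]$ therefore tends, locally uniformly in $\zeta$, to
\[
\mathsf M(\zeta)=\begin{pmatrix}(1-\eta_1)e^{\zeta T}&-\eta_1\\\eta_1&(1+\eta_1)e^{-\zeta T}\end{pmatrix}.
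\]
Set $\mathsf k(y)=(1-\eta_1)y-\eta_1(1+\vt)-\vt(1+\eta_1)/y$. Then
\[
(1,\vt)\,\mathsf M(\zeta)\binom{1}{-1}=-\mathsf k(-e^{\zeta T}),\qquad
(1,-\vt)\,\mathsf M(\zeta)\binom11=\mathsf k(e^{\zeta T}).
\]
On $(0,\infty)$ the function $\mathsf k$ increases to infinity, and $\mathsf k(1)=2(1+\vt)(\eta_c-\eta_1)<0$. So $\mathsf k(e^{\nu T})=0$ for some $\nu>0$.

The first expression vanishes at $\zeta=\nu+i\pi/T$. By Hurwitz's theorem, for small $w$ there are $\zeta$ and a solution $\alpha$ of \eqref{eq:ode} with
\begin{equation}\label{eq:mode}
\operatorname{Re}\zeta\ge0.95\,\nu,\qquad\alpha(0)=(1,-1),\qquad\alpha_+(T)=-\vt\alpha_-(T).
\end{equation}

The second expression is positive at $\theta:=5\nu/4$. Let $\omega$ solve \eqref{eq:ode} with $\theta$ in place of $\zeta$ and $\omega(0)=(1,1+\epsilon)$. For small $\epsilon>0$, and then small $w$,
\begin{equation}\label{eq:major}
\omega_-(0)>\omega_+(0),\qquad\omega_+(T)>\vt\omega_-(T),\qquad\omega_\pm>0\ \text{ on }[0,T].
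\end{equation}
To see positivity, note that as $w\to0$ the curve $\omega$ approaches two arcs of the diagonal flow, joined by a segment along which $\omega_-$ increases. The first arc is positive. On the second, $\omega_->0$, and then $\omega_+>0$ by the inequality at $T$. The segment joins two positive vectors. We now fix $w$.

\paragraph{Step 2: a radial eigenfunction.}
On $\R^d$ put $r=|x|^2/d$. On functions of $r$ we have $\frac12\Delta=\partial_r+(2r/d)\partial_r^2$. The entire function
\[
\mathcal E(r)=\sum_{n\ge0}\frac{(-\zeta r)^n}{n!\,\prod_{j<n}(1+2j/d)}
\]
solves $\frac12\Delta\mathcal E=-\zeta\mathcal E$. The function $v=-\mathcal E'/\mathcal E$ satisfies $v(0)=\zeta$ and
\[
\frac{2r}d\,v'=\zeta-v+\frac{2r}d\,v^2 .
\]
Fix $b>0$ with $2b(|\zeta|+\nu/20)^2<\nu/20$ and $b\nu\le1/40$. If $|v-\zeta|=\nu/20$ at some $r\in(0,bd]$, the equation shows that $|v-\zeta|$ is strictly decreasing there. So $|v-\zeta|<\nu/20$ on $[0,bd]$, and $\mathcal E$ has no zero on this interval. It follows that
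\[
|\mathcal E(r)|+|\mathcal E'(r)|\le Ce^{-0.9\nu r},\qquad0\le r\le bd .
\]

Let $\mathcal B=\{r\le bd\}$ and $\epsilon_d=e^{-0.9\nu bd}$. Obtain $\tilde{\mathcal E}$ by multiplying $\mathcal E$ by a fixed smooth cutoff that falls from $1$ to $0$ on $bd-1\le r\le bd$. Then $|(\frac12\Delta+\zeta)\tilde{\mathcal E}|\le C\epsilon_d$. Embed $\mathcal B$ in a torus of large side $\ell$. Duhamel's formula gives $|P_\tau\tilde{\mathcal E}-e^{-\zeta\tau}\tilde{\mathcal E}|\le C\epsilon_d$ for $\tau\le T$. By \eqref{eq:voc} and \eqref{eq:mode}, the function $u^0=\operatorname{Re}(\alpha\,\tilde{\mathcal E})$ satisfies
\begin{equation}\label{eq:quasi}
\|u^0-\Lambda u^0\|_\infty\le C\epsilon_d,\qquad|u^0|\le Ce^{-0.9\nu r}\one_{\mathcal B},\qquad u^0_+(0,0)=1 .
\end{equation}

\paragraph{Step 3: the nonlinear correction.}
Let $\Omega=e^{-\theta'r}$ with $\theta'=3\nu/2$. By \eqref{eq:quasi}, $|u^0|^2\le C\Omega$. On $\R^d$ the heat semigroup maps $\Omega$ to
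\[
\Big(1+\frac{2\theta'\tau}d\Big)^{-d/2}\exp\Big(-\frac{\theta'|x|^2}{d+2\theta'\tau}\Big).
\]
Let $\tau\le T$ and let $d$ be large. On $\mathcal B$ this function is at most
\[
\Omega\,\exp\big(-\tau(\theta'-\theta'^2T/d-2\theta'^2b)\big)\le e^{-\theta\tau}\Omega ,
\]
and outside $\mathcal B$ it is at most $\epsilon_d$. On the torus, $P_\tau(\one_{\mathcal B}\Omega)$ obeys the same bounds up to the contribution of the other lifts of $\mathcal B$. For fixed $d$, this contribution tends to zero uniformly as $\ell\to\infty$.

For functions $z$ supported in $[0,T]\times\mathcal B$, put $\|z\|_*=\sup|z_\sigma(t,x)|/(\omega_\sigma(t)\Omega(x))$. Apply \eqref{eq:voc} to $\omega$ and use the strict inequalities in \eqref{eq:major}. For $\ell=\ell(d)$ large enough we obtain
\[
\|\one_{\mathcal B}\Lambda z\|_*\le q\,\|z\|_*,
\]
with $q<1$ independent of $d$. For small $\varepsilon>0$ and $\|z\|_*,\|z'\|_*\le\varepsilon$, the same semigroup bounds give
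\[
\|\one_{\mathcal B}Q(\varepsilon u^0+z)\|_*\le C\varepsilon^2,\qquad
\big\|\one_{\mathcal B}\big(Q(\varepsilon u^0+z)-Q(\varepsilon u^0+z')\big)\big\|_*\le C\varepsilon\|z-z'\|_* .
\]
For a small $\varepsilon$ independent of $d$, the contraction principle yields $z$ with
\[
z=\one_{\mathcal B}\big[\Lambda z+Q(\varepsilon u^0+z)\big],\qquad\|z\|_*\le C\varepsilon^2 .
\]
The function $u=\varepsilon u^0+z$ then satisfies
\begin{equation}\label{eq:resid}
u-\Lambda u-Q(u)=\varepsilon(u^0-\Lambda u^0)-\one_{\mathcal B^c}\big[\Lambda z+Q(u)\big]=O(\epsilon_d)
\end{equation}
uniformly. Put $\hat\varphi=1+u_+$ and $\hat\psi=m_*(1+u_-)$. Decrease $\varepsilon$ so that $\hat\varphi(0,0)\ge1+\frac34\varepsilon$ and $\hat\varphi\hat\psi$ stays in a fixed compact subset of $\mathcal I$.

\paragraph{Step 4: an exact solution with exponentially close data.}
Freeze the boundary values $\varphi_T=e^{g^0}\hat\psi_T^{-\vt}$ and $\psi_0=\rho^0/\hat\varphi_0$. Given a bounded function $y$, define $(\varphi,\psi)$ by \eqref{eq:FK} with the potential $\tilde F(t,e^y)$, and set $\mathcal Sy=\log(\varphi\psi)$. The two integrals in \eqref{eq:FK} cover $[0,T]$ once, so $\mathcal S$ is a $\tilde\eta$-contraction in the supremum norm.

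For $\hat y=\log(\hat\varphi\hat\psi)$, \eqref{eq:resid} and Gronwall's lemma show that $(\varphi,\psi)$ is within $C\epsilon_d$ of $(\hat\varphi,\hat\psi)$. The fixed point of $\mathcal S$ is therefore within $C\epsilon_d$ of $\hat y$. Its potentials $(\varphi^1,\psi^1)$ solve \eqref{eq:duhamel} exactly and are within $C\epsilon_d$ of $(\hat\varphi,\hat\psi)$. They satisfy \eqref{eq:sinkhorn} for the data
\[
\rho^1=\rho^0\,\frac{\varphi^1_0}{\hat\varphi_0}=:\rho^0(1+p),\qquad
e^{g^1}=e^{g^0}\Big(\frac{\psi^1_T}{\hat\psi_T}\Big)^{\vt}=:e^{g^0}(1+p'),
\]
where $|p|,|p'|\le C_1\epsilon_d$. For large $d$ we have $\varphi^1(0,0)\ge1+\varepsilon/2$, and $\varphi^1\psi^1$ stays in a compact subset of $\mathcal I$.

\paragraph{Step 5: hiding the perturbation.}
Fix $d$ and let $N=\lfloor1/(2C_1\epsilon_d)\rfloor$. Cut the torus into $nN$ equal slabs along the first coordinate. For $1\le j\le N$, let $S_{j,n}$ be the union of the slabs whose index is congruent to $j$ modulo $N$. Define
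\[
\rho^{j,n}=\rho^0\big(1+Np\,\one_{S_{j,n}}\big),\qquad e^{g^{j,n}}=e^{g^0}\big(1+Np'\,\one_{S_{j,n}}\big).
\]
These data obey the bounds in part (i). As $n\to\infty$ they converge weakly-$*$ in $L^\infty$ to $(\rho^1,e^{g^1})$.

Each of them has a solution for $\tilde F$. To see this, take as unknowns the continuous functions $\log\varphi$ for $t\le3T/4$ and $\log\psi$ for $t\ge T/4$. They determine $\tilde F$ everywhere, because $\chi$ is supported in $[T/4,3T/4]$. They also determine $\varphi_T$ and $\psi_0$ through \eqref{eq:sinkhorn}. Formula \eqref{eq:FK} then returns a new pair, with
\[
\|\log\varphi^{\rm new}\|_\infty\le C_2+\vt\|\log\psi\|_\infty,\qquad\|\log\psi^{\rm new}\|_\infty\le C_2+\|\log\varphi\|_\infty .
\]
As $\vt<1$, the set $\{\|\log\varphi\|_\infty\le M,\ \|\log\psi\|_\infty\le M+C_2\}$ is invariant for large $M$. The map is continuous. Its image is equicontinuous, by the interior H\"older estimate for the heat equation with bounded source. Schauder's theorem gives a solution $(\varphi^{j,n},\psi^{j,n})$.

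These bounds are uniform in $n$. Along any subsequence we can thus extract a further one on which the unknowns converge uniformly. The boundary values $\varphi_T^{j,n}$ and $\psi_0^{j,n}$ then converge weakly-$*$, which suffices to pass to the limit in \eqref{eq:duhamel}. The limit extends to a solution with data $(\rho^1,g^1)$, so it equals $(\varphi^1,\psi^1)$ by uniqueness.

We can therefore fix $n$ such that, for every $j$, $\varphi^{j,n}(0,0)\ge1+\varepsilon/3$ and $\varphi^{j,n}\psi^{j,n}\in\mathcal I$ on the support of $\chi$. These pairs are then solutions for $F$ as well, and they are unique. The family in the theorem consists of these $N$ instances and the constant instance $(\rho^0,g^0)$.

\paragraph{Step 6: counting evaluations.}
Suppose that an algorithm reaches accuracy $\varepsilon/8$ with probability at least $2/3$ on each instance. Let $\mathcal N$ be its expected number of evaluations on the constant instance, where $\varphi(0,0)=1$. The sets $S_{j,n}$ are disjoint. So for some $j$ this run evaluates the data in $S_{j,n}$ with probability at most $\mathcal N/N$.

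Run the algorithm on instance $j$ with the same randomness. If the first run avoids $S_{j,n}$, the two runs return the same answer, which cannot be correct for both instances. But both runs are correct with probability at least $1/3$. Hence $\mathcal N\ge N/3$, and this exceeds $e^{cd}$ for a small $c\le\varepsilon/8$ and all large $d$. \qed

\end{document}
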